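# A sharp dimension threshold for empirical interpolation of ReLU dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case rate of the empirical interpolation method on the dictionary of $\mathrm{ReLU}_m$ neurons in $d\ge2$ variables. On arbitrary training sets, the geometric mean of the first $n$ training errors is $O(n^\gamma)$ with $\gamma=\frac12-\frac{2m+1}{2d}$, and this exponent is attained. On random training sets of size proportional to $n$, almost surely no nested selection of points and neurons, greedy or not, brings the geometric mean of the errors over the dictionary below $n^{\gamma-o(1)}$. Hence the errors blow up when $d>2m+1$, for instance for the ordinary ReLU in four variables. The main tool is a singular value estimate that holds simultaneously for all invertible submatrices of a random ReLU feature matrix.

**Key words.** Empirical interpolation method, ReLU dictionary, cross approximation, divergence, random feature matrix.

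**MSC codes.** 41A05, 41A46, 60B20, 65D05

## 1. Introduction

The Empirical Interpolation Method (EIM) of [1] approximates a compact family $K$ of functions by interpolating with $n$ of its members at $n$ points. Both are selected greedily, one pair at a time. The method is a standard part of model reduction for parametrized PDEs. In the uniform norm it coincides with Gaussian elimination with complete pivoting.

The EIM was analyzed through Kolmogorov widths in [9]. Li [6] used instead the entropy numbers of the symmetric convex hull ${\rm co}(K)$ and proved
$$\sup_{f\in K}\|f-\Pi_{n-1}f\|\le C(1+\Lambda_{n-1})\Big(\prod_{k=1}^{n-1}(1+\Lambda_k)\Big)^{\frac1n}n\,\varepsilon_n({\rm co}(K)),\tag{1.1}$$
where $\Pi_k$ is the $k$-th interpolation operator and $\Lambda_k$ is its norm. The main example in [6] is the dictionary $K_m$ of neurons $\max(w\cdot x+b,0)^m$ in $d$ variables. In the uniform norm, the bound used there for $n\varepsilon_n({\rm co}(K_m))$ is $n^\gamma$ up to logarithms, where
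$$\gamma:=\frac12-\frac{2m+1}{2d}.$$
The experiments in [6] take $d=1$ and show the order $\gamma=-m$.

For $d>2m+1$ the exponent $\gamma$ is positive, so the bound grows whatever the Lebesgue constants $\Lambda_k$ are. This looks like a defect of the estimate, since the $n$-width of $K_m$ is $O(n^{-m/d})$ in every dimension. We ask whether it is in fact a property of the algorithm. *Can the EIM diverge on the ReLU dictionary itself, and if so, from which dimension on?*

We show that it can, and that $\gamma$ is the correct exponent. Let $e_k$ be the error on the training sets after $k$ steps. Every run satisfies
$$(e_0e_1\cdots e_{n-1})^{\frac1n}\le Cn^\gamma,\tag{1.2}$$
with no Lebesgue constant and no logarithm (Theorem 3.3). There are fixed, arbitrarily fine training sets on which the exponent cannot be lowered (Theorem 5.3). Thus these geometric means are bounded for all training sets if and only if $d\le 2m+1$.

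Our main result is that the failure is typical. Draw $N$ points and $N$ neurons uniformly at random, and let $E_k$ be the error over the whole dictionary and domain. Almost surely, *every* nested selection of length $n\asymp N$ from these samples satisfies
$$(E_0E_1\cdots E_{n-1})^{\frac1n}\ge n^{\gamma-o(1)}\tag{1.3}$$
(Theorem 5.2). Changing the norm in the greedy step, or using weak or randomized pivoting, therefore does not help.

The closest earlier work on (1.2) is by Gilles [4]. He bounded such geometric means by determinants and obtained the order $n^{1/2-s}$ for kernels of smoothness $s$ in one real variable. We follow his approach with a determinant bound specific to neurons. Other recent upper bounds concern methods whose interpolation points are not nested, namely the stabilized EIM [7] and maximal-volume skeletons [16]. Large growth under complete pivoting is known for special matrices [3, 12], but I know of no earlier divergence result for the EIM on ReLU dictionaries. Singular value bounds for random feature matrices, such as those in [2, 11], concern the whole matrix. For (1.3) we need square submatrices that are chosen after the sample has been seen.

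Section 2 describes the algorithm and Section 3 proves (1.2). Section 4 contains the singular value estimate, from which Section 5 derives the lower bounds.

## 2. Empirical Interpolation of ReLU Dictionaries

Fix integers $d\ge2$ and $m\ge1$. Positive constants $c,C$ depend only on $d$ and $m$ unless stated otherwise. We write $[N]=\{1,\dots,N\}$ and use $|\cdot|$ for Euclidean norms and cardinalities.

Let $\Omega$ be the closed unit ball of $\mathbb R^d$ and $\mathcal P=S^{d-1}\times[-1,1]$. Their uniform probability measures are $\mu$ and $\nu$. With $\sigma_m(t)=\max(t,0)^m$, set
$$g_y(x)=\sigma_m(w\cdot x+b)\quad\text{for }y=(w,b),\qquad K_m=\{g_y:y\in\mathcal P\}\subset C(\Omega).$$

**Algorithm 2.1** (EIM on training sets).

Input: compact sets $D\subset\Omega$ and $Q\subset\mathcal P$. Set $\Pi_0=0$.

**For** $n=1,2,\dots$

- Step 1: compute $e_{n-1}:=\max_{x\in D,\,y\in Q}|(g_y-\Pi_{n-1}g_y)(x)|$ and stop if it is zero;
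- Step 2: select a maximizer $(\xi_n,\zeta_n)\in D\times Q$;
- Step 3: let $\Pi_nf$ be the element of ${\rm span}\{g_{\zeta_1},\dots,g_{\zeta_n}\}$ that agrees with $f$ at $\xi_1,\dots,\xi_n$;

**EndFor**

This is Algorithm 2.2 of [6] for the family $\{g_y:y\in Q\}$ in $C(D)$, with point evaluations as functionals. On finite training sets, the number of steps is the rank of the matrix $(g_y(x))_{x\in D,y\in Q}$.

More generally, call a sequence $(\xi_k,\zeta_k)_{k\le n}$ *admissible* if all the matrices $A_k=(g_{\zeta_j}(\xi_i))_{i,j\le k}$ are invertible. It defines interpolation operators with
$$(\Pi_kg_y)(x)=\sum_{i,j\le k}g_{\zeta_j}(x)\,(A_k^{-1})_{ji}\,g_y(\xi_i),\tag{2.1}$$
and errors $E_k:=\sup_{f\in K_m}\|f-\Pi_kf\|_{C(\Omega)}$. A determinant is the product of its elimination pivots (see [17] or [4, Lemma 2.1]), so
$$|\det A_n|=\prod_{k=1}^n\big|(g_{\zeta_k}-\Pi_{k-1}g_{\zeta_k})(\xi_k)\big|\le E_0\cdots E_{n-1}.\tag{2.2}$$
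For Algorithm 2.1 the middle term equals $e_0\cdots e_{n-1}$.

## 3. Convergence of the EIM in Low Dimensions

We bound determinants using small groups of points that few hyperplanes separate. This device comes from geometric discrepancy [10] and was applied to ReLU networks in [13].

**Lemma 3.1** (Packing lemma, [5] and [10, Lemma 5.14]). *Suppose a family of measurable sets has at most $C_0l^d$ traces on any $l\ge1$ points, and let $\lambda$ be a probability measure. For $0<\varepsilon\le1$, a subfamily whose distinct members satisfy $\lambda(H\triangle H')>\varepsilon$ has at most $C(C_0,d)\varepsilon^{-d}$ members.*

The references treat the uniform measure on a finite set. The general case follows by approximating $\lambda$ with rational weights and repeating points.

**Lemma 3.2.** *For all $x_1,\dots,x_n\in\Omega$ and $y_1,\dots,y_n\in\mathcal P$,*
$$\big|\det(g_{y_j}(x_i))_{i,j\le n}\big|\le(Cn^\gamma)^n.$$

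*Proof.* Put $H_x=\{(w,b)\in\mathcal P:w\cdot x+b>0\}$ and $\lambda=\frac12\nu+\frac1{2n}\sum_j\delta_{y_j}$. An arrangement of $l$ hyperplanes has $O(l^d)$ faces, so Lemma 3.1 applies to the sets $H_x$. Let $q$ be the dimension of the space of polynomials of degree at most $m$.

Consider any $k\ge C$ of the points. By Lemma 3.1 and the pigeonhole principle, $q+1$ of them satisfy $\lambda(H_x\triangle H_{x'})\le Ck^{-1/d}$ pairwise. Since $\nu(H_x\triangle H_{x'})=c|x-x'|$, this group has diameter at most $Ck^{-1/d}$. Moreover, at most $Cnk^{-1/d}$ of the $y_j$ lie in some but not all of its sets $H_x$.

Choose coefficients $c_i$ on the group, with $\max|c_i|=1$, that annihilate polynomials of degree at most $m$. Then $\sum_ic_ig_{y_j}(x_i)$ is $O(k^{-m/d})$ for those exceptional $j$ and vanishes for all other $j$. Hence one of the $k$ rows lies within
$$Cn^{\frac12}k^{-\frac{2m+1}{2d}}$$
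of the span of the other $k-1$ rows. For $k<C$ this is trivially true. Removing rows one at a time bounds the determinant by $C^nn^{n/2}(n!)^{-(2m+1)/(2d)}$. ∎

Lemma 3.2 and (2.2) give the upper bound.

**Theorem 3.3.** *For all compact $D\subset\Omega$ and $Q\subset\mathcal P$, every run of Algorithm 2.1 with at least $n$ steps satisfies*
$$\min_{k<n}e_k\le(e_0\cdots e_{n-1})^{\frac1n}\le Cn^\gamma.$$

We also record a consequence for singular values. Let $s_1\ge s_2\ge\cdots$ be those of a matrix with at most $N$ rows and $N$ columns. By the Cauchy–Binet formula, the squares of its $k\times k$ minors sum to at least $s_k^{2k}$. So some minor has absolute value at least
$$s_k^k\binom Nk^{-1}\ge\Big(\frac{ks_k}{{\rm e}N}\Big)^k.\tag{3.1}$$
For a matrix of the form $(g_{y_j}(x_i))$, Lemma 3.2 then yields
$$s_k\le CN^\gamma(N/k)^{1-\gamma}.\tag{3.2}$$

## 4. Singular Values of Random Training Matrices

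Let $x_1,x_2,\dots$ with law $\mu$ and $y_1,y_2,\dots$ with law $\nu$ be independent. Almost surely their empirical measures converge weakly to $\mu$ and $\nu$. For each $N$ define
$$a(y)=N^{-\gamma}\big(g_y(x_i)\big)_{i\le N}\in\mathbb R^N,\qquad B=\big(a(y_1),\dots,a(y_N)\big).$$
We write $B_{IJ}$ for a submatrix, $B_J$ for $B_{[N]J}$, and $a_I$ for a subvector. Dependence on $N$ is usually suppressed.

### 4.1. Projections of a Column

We first show that the vectors $a(y)$ can be nearly orthogonal to a large subspace only for a geometric reason. We use the following form of the matrix Chernoff inequality.

**Lemma 4.1** (cf. [15]). *Let $Z$ be a finite sum of independent random positive semidefinite operators of finite rank on a separable Hilbert space, each of norm at most $L$. If $\|\mathbb EZ\|\le t$, then*
$$\mathbb P(\|Z\|>3t)\le t^{-1}\,{\rm tr}(\mathbb EZ)\,{\rm e}^{-t/L}.$$

*Proof.* By compression we may assume finite dimension. Lemmas 3.4 and 5.8 of [15], followed by convexity of the exponential, give
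$$\mathbb E\,{\rm tr}({\rm e}^{Z/L}-1)\le{\rm tr}({\rm e}^{({\rm e}-1)\mathbb EZ/L}-1)\le t^{-1}{\rm tr}(\mathbb EZ)({\rm e}^{({\rm e}-1)t/L}-1).$$
Now apply Markov's inequality. ∎

Fix $\theta\in(0,1]$ and set $\rho=\theta N^{-1/d}$. Let $\psi$ be the $d$-th derivative of a function in $C_c^\infty(\mathbb R)$. Such $\psi$ are dense in $L_2(\mathbb R)$. Define elements of $L_2(\nu)$ by
$$u_x(w,b)=\rho^{-\frac12}\psi\big((w\cdot x+b)/\rho\big),\qquad u_i=u_{x_i}.$$

**Lemma 4.2.** *There is a constant $C_\psi$, independent of $\theta$, such that almost surely, for all large $N$,*
$$\sum_{i\ne j}\langle F,u_iu_j\rangle^2\le C_\psi\theta^dN\|F\|^2\qquad\text{for all }F\in L_2(\nu).$$

*Proof.* Constants may depend on $\psi$. Call a probability *negligible* if it is $O(N^{-k})$ for every $k$.

We have $|\hat\psi(s)|^2\le C|s|^{d-1}$. For $f\in L_2(\Omega)$, Plancherel's theorem in $b$ and polar coordinates give
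$$\Big\|\int f(x)u_x\,dx\Big\|^2\le C\int_{S^{d-1}}\int_{\mathbb R}\rho|\hat\psi(\rho s)|^2|\hat f(sw)|^2\,ds\,dw\le C\rho^d\|f\|_2^2.$$
By duality,
$$\int\langle F,u_x\rangle^2\,d\mu(x)\le C\rho^d\|F\|^2.\tag{4.1}$$

Fix $I\subset[N]$. Except with negligible probability, uniformly in $I$,
$$\sup_{y}\sum_{j\notin I}u_j(y)^2\le CN,\qquad\Big\|\sum_{j\notin I}u_j\otimes u_j\Big\|\le3N^{\frac14}.\tag{4.2}$$
The first bound holds once every slab of width $O(\rho)$ contains $O(N\rho)$ sample points. This follows from the scalar Chernoff bound on a $\rho$-net of $\mathcal P$, since $N\rho\ge\theta\sqrt N$. The second bound follows from (4.1) and Lemma 4.1 with $L=C$ and $t=N^{1/4}$.

Condition on points $(x_j)_{j\notin I}$ that satisfy (4.2), and consider
$$Z_I=\sum_{i\in I}\Big(\sum_{j\notin I}(u_iu_j)\otimes(u_iu_j)\Big).$$
The bracketed operators are independent. Each has norm at most $3N^{1/4}\|u_i\|_\infty^2\le C\theta^{-1}N^{3/4}$, because $d\ge2$. By (4.1) and (4.2),
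$$\langle\mathbb EZ_IF,F\rangle\le CN\rho^d\sum_{j\notin I}\|Fu_j\|^2\le C\theta^dN\|F\|^2.$$
The trace of $Z_I$ is always bounded by a polynomial in $N$. Lemma 4.1 therefore shows that $\|Z_I\|>C'\theta^dN$ has negligible probability. Hence $\mathbb E(\|Z_I\|-C'\theta^dN)_+=O(N^{-2})$, uniformly in $I$.

The operator $Z=\sum_{i\ne j}(u_iu_j)\otimes(u_iu_j)$ is four times the average of $Z_I$ over all $I\subset[N]$. By convexity, $\mathbb E(\|Z\|-4C'\theta^dN)_+=O(N^{-2})$. Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

Let $P=P_N$ be orthogonal projections in $\mathbb R^N$, defined along a subsequence. We say that they have *density* $\beta$ if
$$\beta_N:=\frac1N\sum_iP_{ii}\delta_{x_i}\longrightarrow\beta(x)\,dx\quad\text{weakly}.$$
Every weak limit is dominated by $\mu$, so we may take $\beta$ to be a bounded nonnegative Borel function that vanishes outside $\Omega$. Let $R\beta(w,b)$ be its integral over the hyperplane $w\cdot x+b=0$, and put
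$$V_\beta=\{y\in\mathcal P:R\beta(y)>0\}.$$

**Lemma 4.3.** *Almost surely the following holds for every subsequence and all projections with a density $\beta$. If $T_N\subset\mathcal P$ are Borel sets with $\sup_{y\in T_N}|Pa(y)|\to0$, then $\nu(T_N\cap V_\beta)\to0$.*

*Proof.* We work on an event of probability one on which Lemma 4.2 holds for all $\theta\in\{1,\frac12,\frac13,\dots\}$ and a countable $L_2$-dense set of functions $\psi$. By the strong law for $U$-statistics, we may also assume that for all rational $r>0$,
$$\lim_{N\to\infty}\frac1{N^2}\sum_{i\ne j}\frac{\mathbf 1\{|x_i-x_j|\le2r\}}{|x_i-x_j|}\le Cr^{d-1}.\tag{4.3}$$
For a bounded compactly supported function $\varphi$, put
$$v^\varphi(y)=(N\rho)^{-\frac12}\Big(\varphi\big((w\cdot x_i+b)/\rho\big)\Big)_{i\le N},\qquad h_\varphi=|Pv^\varphi|-\|\varphi\|_2\sqrt{R\beta}.$$
Integration in $b$ gives $\int|v^\varphi|^2d\nu\le\|\varphi\|_2^2$.

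*Step 1: one function $\psi$.* We have
$$|Pv^\psi|^2=\int u_x^2\,d\beta_N(x)+\frac1N\sum_{i\ne j}P_{ij}u_iu_j.\tag{4.4}$$
Test the second term against its sign and use $\sum P_{ij}^2\le N$. Cauchy–Schwarz and Lemma 4.2 bound its $L_1(\nu)$ norm by $(C_\psi\theta^d)^{1/2}$.

We claim that the first term tends to $\|\psi\|_2^2R\beta$ in $L_2(\nu)$. With $\beta\,dx$ in place of $\beta_N$, this is the convergence of an approximate identity in $b$. For $\tau_N=\beta_N-\beta\,dx$ we have
$$\Big\|\int u_x^2\,d\tau_N\Big\|^2\le C\iint k_\rho(x-x')\,d\tau_N(x)\,d\tau_N(x'),\qquad k_\rho(z)=\int_{S^{d-1}}\frac1\rho\,\omega\Big(\frac{w\cdot z}\rho\Big)dw,$$
where $\omega$ is the autocorrelation of $\psi^2$. The kernel satisfies $0\le k_\rho(z)\le C_\psi/\max(\rho,|z|)$. As $\rho\to0$, it converges to a multiple of $1/|z|$ uniformly on $r\le|z|\le2$.

Split the double integral with a continuous cutoff between $|z|=r$ and $|z|=2r$. The outer part tends to zero by weak convergence. By (4.3) and the boundedness of $\beta$, the inner part is at most $C_\psi((N\rho)^{-1}+r^{d-1})+o(1)$. Letting $N\to\infty$ and then $r\to0$ proves the claim. Since $(\sqrt s-\sqrt t)^2\le|s-t|$, (4.4) now gives
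$$\limsup_{N}\|h_\psi\|^2_{L_2(\nu)}\le(C_\psi\theta^d)^{\frac12}.$$

*Step 2: a compact family.* Let $\Phi$ be a family of continuous functions supported in $[-1,1]$ that is compact in the uniform norm. For $\varphi,\varphi'\in\Phi$ and $\chi=\mathbf 1_{[-1,1]}$,
$$\|h_\varphi-h_\psi\|_{L_2(\nu)}\le C\|\varphi-\psi\|_2,\qquad|h_\varphi-h_{\varphi'}|\le\|\varphi-\varphi'\|_\infty(|v^\chi|+C).$$
Take a finite net in $\Phi$ and approximate its elements by functions $\psi$. Step 1 then yields
$$\lim_{\theta\to0}\limsup_N\Big\|\sup_{\varphi\in\Phi}|h_\varphi|\Big\|_{L_2(\nu)}=0.\tag{4.5}$$

*Step 3: divided differences inside $T_N$.* Fix $\eta\in(0,1)$. Call $(w,b)\in T_N$ *thick* if the set $\{t\in[-1,1]:(w,b+\rho t)\in T_N\}$ has length at least $\eta$. For fixed $w$, cut the $b$-axis into intervals of length $\rho$. An interval that contains a point of $T_N$ which is not thick meets $T_N$ in length less than $\eta\rho$. So the points of $T_N$ that are not thick have $\nu$-measure at most $C\eta$.

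For thick $y$, the set above contains points $t_0,\dots,t_{m+1}$ at mutual distances at least $\eta/(2m+4)$. Form the divided difference
$$\varphi(s)=\sum_lc_l\,\sigma_m(s+t_l),\qquad c_l=\prod_{k\ne l}(t_l-t_k)^{-1}.$$
This is a nonzero continuous B-spline supported in $[-1,1]$. As the knots vary subject to this separation, we obtain a compact family $\Phi$ with $\|\varphi\|_2\ge c_\eta$ and $|c_l|\le C_\eta$.

The definition of $\gamma$ gives $N^\gamma\rho^{-m}(N\rho)^{-1/2}=\theta^{-m-1/2}$. Therefore
$$v^\varphi(y)=\theta^{-m-\frac12}\sum_lc_l\,a(w,b+\rho t_l).$$
For fixed $\theta$ and $\eta$, it follows that $|Pv^\varphi(y)|\to0$ uniformly over thick $y$. At these points,
$$c_\eta\sqrt{R\beta}\le\sup_{\varphi\in\Phi}|h_\varphi|+o(1).$$
Letting $N\to\infty$ and then $\theta\to0$, we obtain from (4.5) that $\limsup_N\int_{T_N}R\beta\,d\nu\le C\eta$. Since $\eta$ is arbitrary, these integrals tend to zero. This implies $\nu(T_N\cap V_\beta)\to0$. ∎

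### 4.2. Invertible Submatrices

The next lemma turns many sampled neurons into a set of neurons of positive measure. Its proof is the sample compression argument of Littlestone and Warmuth [8]. Let $\mathcal O$ consist of the finite unions of sets from a countable base of $\mathcal P$. For $I,J\subset[N]$, $L\in[N]\cup\{\infty\}$ and $l\in[N]$, define
$$T(I,J,L,l)=\big\{y\in\mathcal P:\ |a_I(y)-B_{IJ}z|\le1/l\text{ for some }z\in\mathbb R^J\text{ with }|z|\le L\big\}.$$

**Lemma 4.4.** *Almost surely, for every $O\in\mathcal O$ and rational $\delta>0$, the following holds for all large $N$ and all sets $T=T(I,J,L,l)$. If $y_j\in T\cap O$ for at least $\delta N$ indices $j\in[N]\setminus J$, then $\nu(T\cap O)>16^{-1/\delta}$.*

*Proof.* The set $T$ is independent of $(y_j)_{j\notin J}$. A given $T$ therefore violates the assertion with probability at most $2^N(16^{-1/\delta})^{\delta N}=8^{-N}$. There are $4^NN(N+1)$ choices of $(I,J,L,l)$, so the Borel–Cantelli lemma applies. ∎

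We also need the restricted invertibility theorem of Bourgain and Tzafriri in the following form.

**Lemma 4.5** (Theorem 2 from [14], for the identity and $\varepsilon=\frac12$). *Let $v_1,\dots,v_n\in\mathbb R^k$ satisfy $\sum_jv_jv_j^\top={\rm Id}$. Then at least $\lfloor k/4\rfloor$ of them have a Gram matrix with smallest eigenvalue at least $k/(4n)$.*

Fix a unit vector $w_*$ and put $y_*=(w_*,0)$.

**Theorem 4.6.** *Almost surely the following statements hold.*

*(i) For every $\delta>0$ there is $c_\delta>0$ such that, for all large $N$, every invertible submatrix of $B$ has at most $\delta N$ singular values below $c_\delta$.*

*(ii) For all neighborhoods $O_1$ of $0\in\Omega$ and $O_2$ of $y_*$ there is $c_0>0$ such that, for all large $N$, the submatrix of $B$ with $x_i\in O_1$ and $y_j\in O_2$ has rank at least $c_0N$.*

*Proof.* Fix a sample for which the empirical measures converge and Lemmas 4.3 and 4.4 hold. Suppose that (i) fails for some rational $\delta$. Along a subsequence there are then invertible submatrices $B_{IJ}$ and subspaces $U\subset\mathbb R^I$ with $\dim U\ge\delta N$ whose orthogonal projections satisfy $\|PB_J\|\to0$.

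After passing to a further subsequence, $P$ has a density $\beta$, and
$$\frac1N\sum_{i\in I}\delta_{x_i}\to\mu'\le\mu,\qquad\frac1N\sum_{j\in J}\delta_{y_j}\to\nu'\le\nu.$$
Put $S=\{\beta>0\}$, $V=V_\beta$ and $Y=\mathcal P\setminus V$.

*Step 1: invertibility implies $\mu'(S)\le\nu'(V)$.* Let $x_0$ and $(w_0,b_0)$ be Lebesgue density points of $S$ and $Y$. We claim that $w_0\cdot x_0+b_0\ne0$.

Otherwise, let $G$ be the ball of small radius $r$ about $x_0$. The parameters in $Y$ with $|w-w_0|+|b-b_0|\le r/2$ have measure at least $cr^d$. Each of their hyperplanes meets $G$ in area at least $cr^{d-1}$ and meets $S$ in area zero. Integrating first in $b$ and then in $w$ gives
$$cr^{2d-1}\le Cr^{d-1}{\rm vol}(G\setminus S)=o(r^{2d-1}),$$
which is a contradiction.

Now take compact sets $S_1\subset S$ and $Y_1\subset Y$ of density points. Then $w\cdot x+b$ is bounded away from zero on a product of open neighborhoods of $S_1$ and $Y_1$. Cut these neighborhoods into finitely many small pieces. On each product of pieces, $g_y(x)$ is either zero or $(w\cdot x+b)^m$. So the block of $B_{IJ}$ belonging to the two neighborhoods has rank $O(1)$.

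If an invertible $n\times n$ matrix has a $k\times l$ block of rank $O(1)$, then $k+l\le n+O(1)$. In the limit we get $\mu'(S_1)+\nu'(Y_1)\le\nu'(\mathcal P)$. Inner regularity proves Step 1.

*Step 2: restriction to $S$ and $V$.* Choose $I'\subset I$ and $J'\subset J$ with
$$\frac1N\sum_{i\in I'}\delta_{x_i}\to\mu'|_S,\qquad\frac1N\sum_{j\in J'}\delta_{y_j}\to\nu'|_V.$$
To find them, approximate $S$ and $V$ in measure by sets with null boundary and use a diagonal argument. Step 1 gives $|J'|\ge|I'|-o(N)$.

Every weak limit of $N^{-1}\sum_{i\in I\setminus I'}P_{ii}\delta_{x_i}$ is dominated by both $\beta\,dx$ and $\mu'|_{\Omega\setminus S}$, so it is zero. Hence $\sum_{i\in I\setminus I'}P_{ii}\le\varepsilon^3N$ for some positive $\varepsilon=\varepsilon_N\to0$.

Write $u=u'+u''$ for the parts of $u\in U$ on $I'$ and $I\setminus I'$. By the trace bound just obtained, $|u''|\le\varepsilon|u|$ on a subspace of $U$ of codimension at most $\varepsilon N$. By (3.2), $B$ has only $o(N)$ singular values above $\varepsilon^{-1/2}$. Require in addition that $u''$ be orthogonal to the corresponding left singular vectors. This gives a subspace $U_1\subset U$ of codimension $o(N)$ on which
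$$|u''|\le\varepsilon|u|,\qquad|B^\top u''|\le\varepsilon^{\frac12}|u|.$$
Let $P'$ be the orthogonal projection onto $\{u':u\in U_1\}\subset\mathbb R^{I'}$. Then
$${\rm rank}\,P'\ge\delta N-o(N),\qquad\|P'B_J\|\to0.\tag{4.6}$$
Moreover, $P'$ is within $O(\varepsilon)$ in norm of the projection onto $U_1$. So $P-P'$ has trace norm $o(N)$, and $P'$ also has density $\beta$.

*Step 3: many columns nearly depend on the others.* Let $W$ be the space of $z\in\mathbb R^{J'}$ for which $B_{I'J'}z$ lies in the range of $P'$. For large $N$,
$$\dim W\ge|J'|-|I'|+{\rm rank}\,P'\ge\delta N/2.$$
By (4.6), $|B_{I'J'}z|=o(1)|z|$ uniformly on $W$.

Apply Lemma 4.5 to the projections of the coordinate vectors onto $W$. It gives $J_0\subset J'$ with $|J_0|\ge\delta N/9$ and a Gram matrix bounded below by $\delta/8$. The dual basis consists of vectors $z^{(j)}\in W$ with
$$z^{(j)}_k=\delta_{jk}\quad(j,k\in J_0),\qquad|z^{(j)}|^2\le8/\delta.$$
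Consequently all $y_j$ with $j\in J_0$ lie in
$$T_N=T(I',J'\setminus J_0,L,l_N)$$
for a fixed integer $L$ and some $l_N\to\infty$. By (4.6), $|P'a(y)|\to0$ uniformly on $T_N$. Lemma 4.3 gives $\nu(T_N\cap V)\to0$.

Choose $O\in\mathcal O$ with $\nu(O\triangle V)\le\eta$, where $0<\eta<\min(\delta/100,16^{-10/\delta})$. At most $(\eta+o(1))N$ indices $j\in J'$ have $y_j\notin O$. So at least $\delta N/10$ indices $j\in J_0$ have $y_j\in T_N\cap O$. Lemma 4.4 now gives
$$16^{-10/\delta}<\nu(T_N\cap O)\le\eta+o(1).$$
This contradiction proves (i).

For (ii), shrink $O_1$ to an open ball. Shrink $O_2$ to a member of $\mathcal O$ all of whose hyperplanes meet $O_1$. Suppose that the rank is $o(N)$ along a subsequence. Let $I=\{i\in[N]:x_i\in O_1\}$, and let $J$ index a basis of the column space of the submatrix. Let $P$ project onto the orthogonal complement of that space in $\mathbb R^I$.

Then $\beta\,dx=\mu|_{O_1}$, so $O_2\subset V_\beta$. We have $|Pa|\le1/N$ on $T_N=T(I,J,\infty,N)$, and Lemma 4.3 gives $\nu(T_N\cap O_2)\to0$. But $T_N$ contains every $y_j\in O_2$ with $j\le N$, and $(\nu(O_2)+o(1))N$ of these have $j\notin J$. This contradicts Lemma 4.4. ∎

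## 5. Divergence of the EIM in High Dimensions

### 5.1. Random Training Sets

Let $D_N=\{x_1,\dots,x_N\}$ and $Q_N=\{y_1,\dots,y_N\}$. Theorem 4.6 leaves a few singular values uncontrolled. We bound them in terms of the interpolation error.

**Lemma 5.1.** *Almost surely, for all large $N$, every admissible sequence of length $k<N$ in $D_N\times Q_N$ satisfies*
$$\|A_k^{-1}\|\le N^C(1+E_k),\qquad E_k\ge N^{-C}.$$

*Proof.* Write $y_j=(w_j,b_j)$, and put $z_j=-b_jw_j$ and $r=N^{-4}$. Except with probability $O(N^2r)$, the following hold for all indices in $[N]$:

- $|b_j|\le1-r$, and $|w_l\cdot z_j+b_l|>r$ whenever $l\ne j$;
- the numbers $w_*\cdot x_i$ are at distance more than $r$ from each other and from $\pm1$.

So almost surely they hold for all large $N$.

Let $\Delta$ be a divided difference of order $m+1$ at fixed nodes $-1\le t_0<\dots<t_m\le0<t_{m+1}=1$, scaled so that $\Delta\sigma_m=1$. Define functionals on $C(\Omega)$ and $C(\mathcal P)$ by
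$$\ell_j(f)=r^{-m}\Delta\big[t\mapsto f(z_j+rtw_j)\big],\qquad\ell_i'(F)=r^{-m}\Delta\big[t\mapsto F(w_*,rt-w_*\cdot x_i)\big].$$
Their norms are at most $Cr^{-m}$. Since $\Delta$ annihilates polynomials of degree at most $m$,
$$\ell_j(g_{y_l})=\delta_{jl},\qquad\ell_i'\big(y\mapsto g_y(x_l)\big)=\delta_{il}.$$
The function (2.1) is bounded by $2^m+E_k$. Applying these functionals in its two variables isolates each entry of $A_k^{-1}$, which proves the first bound. If $y_j$ has not been selected, then $\ell_j(g_{y_j}-\Pi_kg_{y_j})=1$, which proves the second. ∎

**Theorem 5.2.** *Almost surely, for every $\eta>0$ and all large $N$, every admissible sequence of length $n\ge\eta N$ in $D_N\times Q_N$ satisfies*
$$(E_0\cdots E_{n-1})^{\frac1n}\ge n^{\gamma-\eta}.$$
*Moreover, there is $c_0>0$ such that Algorithm 2.1 makes at least $c_0N$ steps on $D_N\times Q_N$ for all large $N$.*

*Proof.* The last statement follows from Theorem 4.6(ii). For the first, fix $\delta>0$. Let $k$ be the largest index below $n$ with $E_k\le N$. It exists because $E_0=2^m$.

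By Lemma 5.1, all singular values of $A_k$ are at least $N^{-C}$. By Theorem 4.6(i), all but $\delta N$ of them are at least $c_\delta N^\gamma\ge N^{\gamma-\delta}$. With the convention $\det A_0=1$, we obtain
$$|\det A_k|\ge N^{\gamma k-C\delta N}.\tag{5.1}$$
Using (2.2), Lemma 5.1, the choice of $k$ and $\gamma<1$, we find
$$E_0\cdots E_{n-1}\ge|\det A_k|\,E_k\,N^{n-1-k}\ge N^{\gamma n-C\delta N-C}.$$
Since $\eta N\le n\le N$, the claim follows by taking $\delta$ small and $N$ large. ∎

The bound (5.1) holds for every $k<N$ with $E_k\le N$. Together with Theorem 3.3, it also describes the errors that Algorithm 2.1 itself observes. At any step $\eta N\le n<N$, either $E_n>N$ or
$$(e_0\cdots e_{n-1})^{\frac1n}=n^{\gamma+o(1)}.$$

### 5.2. Fixed Training Sets

We finally show that the exponent is attained along a single infinite run of the exact algorithm.

**Theorem 5.3.** *For every $\varepsilon>0$ there are compact $\varepsilon$-dense sets $D\subset\Omega$ and $Q\subset\mathcal P$ on which every run of Algorithm 2.1 is infinite and satisfies*
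$$\limsup_{n\to\infty}\frac{\log(e_0\cdots e_{n-1})}{n\log n}=\gamma.$$
*In particular, $\sup_ne_n=\infty$ when $d>2m+1$.*

*Proof.* We construct increasing finite sets $D_s,Q_s$ with $n_s$ elements each, such that the matrices $M_s=(g_y(x))_{x\in D_s,y\in Q_s}$ are invertible.

Start from finite $\varepsilon$-dense sets containing $0$ and $y_*$. Choose the neurons so that their hyperplanes are distinct and meet the interior of $\Omega$. They are then linearly independent, so we can add points until the columns are independent. Evaluations at distinct points are linearly independent on $K_m$, as one sees by fixing a generic $w$ and varying $b$. We can therefore add neurons until the columns form a basis. This defines $D_0$ and $Q_0$.

Given $D_{s-1},Q_{s-1}$ and a radius $r_s>0$, take a sample for which Theorem 4.6 holds. Consider the matrix $(g_{y_j}(x_i))$ formed by the indices in $[N]$ with $|x_i|<r_s$ and $|y_j-y_*|<r_s$. By parts (ii) and (i) of that theorem, it has at least $c_0N/2$ singular values of size at least $cN^\gamma$. Here and below, $c_0,c,c'$ may depend on $s$.

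Subtracting the interpolant based on $D_{s-1},Q_{s-1}$ changes this matrix by one of rank at most $n_{s-1}$. For large $N$ the residual matrix therefore still has $k=\lceil c_0N/3\rceil$ such singular values. By (3.1), it has a $k\times k$ minor of absolute value at least $(c'k^\gamma)^k$. Adjoin the corresponding points and neurons to obtain $D_s,Q_s$. By the Schur complement formula, this multiplies the determinant by that minor. For large $N$ we get
$$|\det M_s|\ge2\,n_s^{(\gamma-1/s)n_s}.\tag{5.2}$$

Now suppose that $D_s$ and $Q_s$ are enlarged to compact sets by adding only elements within $r$ of $0$ and $y_*$, respectively. We claim that, for small $r$, every run on the enlarged sets satisfies
$$|\det A_{n_s}|\ge\tfrac12|\det M_s|.\tag{5.3}$$
Such runs have at least $n_s$ steps because $M_s$ is invertible. If the claim fails, take counterexamples with $r\to0$ whose first $n_s$ selected pairs converge. The limits lie in $D_s\times Q_s$.

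Assume that the first $k<n_s$ limit pairs are admissible. By (2.1), the residuals after $k$ steps converge uniformly. Their limit does not vanish identically on $D_s\times Q_s$, because ${\rm rank}\,M_s>k$. So $e_k$ stays bounded away from zero, and the first $k+1$ limit pairs are admissible. By induction, $A_{n_s}$ converges to $M_s$ up to permutations of rows and columns. This proves the claim.

Choose $r_{s+1}\le r_s/2$ so small that (5.3) holds. The sets $D=\bigcup_sD_s$ and $Q=\bigcup_sQ_s$ are compact. By (2.2), (5.2) and (5.3), every run on them satisfies
$$(e_0\cdots e_{n_s-1})^{1/n_s}\ge n_s^{\gamma-1/s}\qquad\text{for all }s\ge1.$$
Theorem 3.3 gives the matching upper bound. ∎

## 6. Concluding Remarks

The exponent $\gamma$ that appears in the entropy analysis of [6] is the exact worst-case exponent for the geometric mean of the EIM errors on ReLU dictionaries. It exceeds the approximation exponent $-m/d$ by $\frac{d-1}{2d}$, a loss that vanishes in the one-dimensional experiments of [6].

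Two cases remain open. First, for $d<2m+1$, Theorem 3.3 controls the geometric mean and the best iterate, but not every iterate. Second, we have not proved divergence for the idealized run with $D=\Omega$ and $Q=\mathcal P$, or for random training sets with $N/n\to\infty$. A proof for the idealized run must use the greedy rule. Indeed, neurons supported on disjoint caps of $\Omega$, each interpolated at its maximum point, form an infinite admissible sequence with bounded errors.
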